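# The Price of Learning in Networked Control Systems Near the Critical Loss Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear plant with $n$ states and $n$ inputs is controlled across a packet-drop channel of unknown reliability. We consider well-conditioned systems with mean-square stability margin at least $1/M$. With known parameters, their optimal cost per step is $O(M)$. We prove that for large $M$ the minimax expected regret over $T$ steps is
$$\Theta\left(M^{n+1}+M^2\log T\right).$$
This holds for all $T\ge 3nM$ when $n\ge2$, and for all $T\ge M^3$ when $n=1$.

The first term is unavoidable even if only the input matrix is unknown, and is given to any fixed accuracy. The coefficient $M^2$ is unavoidable even if only the channel is unknown. The upper bound is attained by a rule that needs neither the horizon nor a stabilizing controller.

## I. Introduction

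Singh and Kumar [1] proved a high-probability regret bound $\tilde O(C\sqrt T)$ for a scalar networked control system (NCS) with unknown plant and channel. Their constant $C$ grows as a margin of stability shrinks. They ask for an extension to vector systems, and for lower bounds on the expected regret of every policy.

We address both questions and find the exact dependence on the margin. The relevant margin measures the distance to the critical loss rate, beyond which no controller has finite average cost [2]. For a scalar plant with pole $A$ and loss probability $q$, it equals $1-qA^2$. When the margin is $1/M$, the optimal cost has order $M$ in every dimension. We show that learning costs $M^{n+1}$. In particular, a learner can need of order $M^n$ steps before its average cost is within a constant factor of the optimum.

The exponent has a simple source. Each run of losses multiplies the second moment of the state by about $M$, and the learner cannot cancel the state with any of its first $n$ delivered packets. Showing that nothing worse happens is harder. The regressor has dimension $2n$, which suggests the exponent $2n+1$. Moreover, the stationary state may have no moments beyond order $2+O(1/M)$, so rare events cannot be discarded.

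The closest lower bound is that of Chen and Hazan [3], who show that lossless control without a stabilizing controller costs $2^{\Omega(n)}$. Like them, we treat inputs as matrix-vector queries, following [4]. Tsiamis et al. [5] obtain exponential lower bounds from poor controllability, whereas our plants are controllable in one step.

Among upper bounds, Sattar et al. [6] obtain $\tilde O(\sqrt T)$ regret for Markov jump systems, and polylogarithmic regret when the input matrices are known. They start from a given stabilizing controller. Certainty equivalence is analysed for jump systems in [7], and for an unknown loss rate in [8]. Cassel, Cohen and Koren [9] obtain polylogarithmic regret without losses when $A$ is known and the optimal gain is nondegenerate. Our $\log T$ has the same origin, since lost packets reveal $A$. To our knowledge, no earlier work gives matching bounds in the stability margin of an NCS.

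## II. System Model

The state and input lie in $\mathbb R^n$, and
$$x(t+1)=Ax(t)+\ell(t)Bu(t)+w(t),\qquad x(1)=0. \tag{1}$$
The $\ell(t)$ are Bernoulli with mean $p=1-q$, the $w(t)$ are $N(0,I)$, and all are independent. As in [1], a policy sees the states and channel states up to time $t$ before choosing $u(t)$. It may randomize. It does not know $\theta=(A,B,p)$.

Let $J_T^*(\theta)$ be the least expected $T$-step cost when $\theta$ is known. The regret of a policy is
$$\mathcal R_\theta(T)=\mathbb E\sum_{t=1}^T\left(|x(t)|^2+|u(t)|^2\right)-J^*_T(\theta).$$
Put $F=\sqrt q\,A$ and $\Gamma=\sum_{j\ge0}(F^j)^\top F^j$. We call $1/\|\Gamma\|$ the *mean-square margin*. For $n=1$ it is $1-qA^2$.

**Assumption 1.** For given $\Lambda\ge4$ and $M\ge4$, the parameter lies in the compact set
$$\Theta_M=\left\{\theta:\ \|A^{\pm1}\|,\|B^{\pm1}\|\le\Lambda,\quad p,q\ge1/\Lambda,\quad \|\Gamma\|\le M\right\}.$$

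The matrix $A$ need not be normal or diagonalizable. Its invertibility makes the optimal gain nondegenerate, as required in [9]. We write $\mathcal R^*(T,M)$ for the infimum over policies of $\sup_{\theta\in\Theta_M}\mathcal R_\theta(T)$.

## III. Preliminaries on the Riccati Equation

*Notation.* Constants $c,C>0$ depend only on $n$ and $\Lambda$, and may change from line to line. We use $|\cdot|$ for the Euclidean norm, including on parameters, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

Dynamic programming [10] gives $P_0=0$ and $P_{j+1}=\Psi(P_j)$, where
$$\Psi(P)=I+F^\top PF+p\min_K\left\{K^\top K+(A+BK)^\top P(A+BK)\right\}.$$
The map $\Psi$ is monotone and concave. Trying $K=-B^{-1}A$ shows that $P_j$ increases to a fixed point $P$, with
$$\sum_{i<j}(F^i)^\top F^i\preceq P_j\preceq P\preceq(1+\|B^{-1}A\|^2)\Gamma. \tag{2}$$
Also $J_T^*=\sum_{j<T}\operatorname{tr}P_j$.

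Let $S=P^{-1}\preceq I$ and $\Omega=(S+BB^\top)^{-1}$. The minimizer $K=K_\theta$ at $P$ and the closed-loop matrix $A_c=A+BK$ satisfy
$$K=-B^\top\Omega A,\qquad A_c=S\Omega A, \tag{3}$$
$$P=I+F^\top PF+pA^\top\Omega A\ \succeq\ I+F^\top PF+pA_c^\top PA_c. \tag{4}$$
Hence $\Omega$, $K$, $K^{-1}$ and $P^{1/2}A_c$ have norm at most $C$. For $j\ge1$, the minimizer $K_j$ at $P_j$ satisfies (3) with $P_j$ in place of $P$.

For any policy of finite cost, completing squares gives
$$\mathcal R_\theta(T)=\sum_{t=1}^T\mathbb E\Big[\ell(t)\,|u(t)-K_{T-t}x(t)|^2_{I+B^\top P_{T-t}B}+(1-\ell(t))|u(t)|^2\Big], \tag{5}$$
where $|v|_W^2=v^\top Wv$.

**Lemma 1.** *We have $0\le T\operatorname{tr}P-J_T^*\le CM^2$. If a policy of finite cost sets $u(t)=0$ whenever $\ell(t)=0$, then*
$$\mathcal R_\theta(T)\le CM^2+C\sum_{t=1}^T\mathbb E\,\ell(t)\,|P^{1/2}B(u(t)-Kx(t))|^2.$$

*Proof.* Concavity gives $\Psi(sP)\succeq sP+(1-s)I$ for $s\in[0,1]$. By induction, $P-P_j\preceq(1-1/\|P\|)^jP$. Summing traces proves the first claim.

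Completing squares with $P$ bounds the cost by $T\operatorname{tr}P+\sum_t\mathbb E\,\ell(t)|u(t)-Kx(t)|^2_{I+B^\top PB}$. Finally, $I\preceq\Lambda^2B^\top PB$. ∎

The next lemma is proved in the Appendix. It does not require the two parameters to be close.

**Lemma 2.** *For all $\theta,\theta'\in\Theta_M$, with $P$ and $B$ those of $\theta$,*
$$\|P^{1/2}B(K_{\theta'}-K_\theta)\|\le C\sqrt M\,|\theta'-\theta|.$$

## IV. Certainty Equivalence with Resets (CER)

Call a slot with $\ell(t)=1$ a *delivery*. Let $\tau_k$ be the time of delivery $k$, with $\tau_0=0$, and let $G_k=\tau_k-\tau_{k-1}-1$. Delivery $k$ is *long* if $G_k\ge n$, and *short* otherwise.

The rule uses $u(t)=0$ between deliveries. Thus $x(t+1)=[A\ B]z(t)+w(t)$, where $z(t)=(x(t),u(t))$. Write $X_k,U_k,Z_k$ for $x,u,z$ at time $\tau_k$. Ties below are broken measurably.

**Schedule.** Let $m=2n+1$. Let $L$ be the least power of two with $L\ge M/\gamma$, where $\gamma\in(0,1]$ is fixed in Lemma 7. For $N=1,2,4,\dots$, epoch $N$ consists of deliveries $N\le k<2N$. We write $N(k)$ for the epoch of $k$.

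- If $N\le mL$, every delivery in the epoch is a *reset*.
- Otherwise the epoch is cut into $L$ equal blocks. The last $m$ deliveries of each block are resets, and the others are *nominal*.

**Estimates.** For $N\le4m$, let $\bar\theta_N$ be a fixed point of $\Theta_M$. For $N>4m$, put
$$\mathcal T_j=\{t:\ 2\le t<N/2,\ |x(t-1)|\le2^j\},$$
and let $j_N$ be the least $j\ge1$ with $|\mathcal T_j|\ge N/4$. Estimate $[A\ B]$ by least squares over $t\in\mathcal T_{j_N}$. Estimate $p$ by the mean of $\ell(1),\dots,\ell(N/2)$. Let $\bar\theta_N=(\bar A_N,\bar B_N,\bar p_N)$ be a point of $\Theta_M$ nearest to these estimates.

**Controls.** At a nominal delivery of epoch $N$, use $U_k=K_{\bar\theta_N}X_k$.

At a reset $k$, consider the indices $j\in[k-2n,k]$ for which $j,\dots,k$ are all resets. The window $\mathcal W_k$ consists of

- the slot $\tau_j$, for each such $j<k$;
- the slots $\tau_j-n,\dots,\tau_j-1$, for each such $j$ that is long.

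Choose $(\hat A_k,\hat B_k)$ to minimize
$$N\big\|[A'\ B']-[\bar A_N\ \bar B_N]\big\|_F^2+\sum_{t\in\mathcal W_k}\big|x(t+1)-[A'\ B']z(t)\big|^2$$
subject to $\|A'\|,\|B'\|,\|B'^{-1}\|\le\Lambda$. Then use
$$U_k=-\hat B_k^{-1}\hat A_kX_k+v_k,$$
where the $v_k$ are independent $N(0,I)$ vectors.

## V. Bounds on Estimation Errors

Fix $\theta\in\Theta_M$. The constants in Lemmas 3–6 do not depend on $\gamma$.

Let $D_k=AX_k+BU_k$, with $D_0=0$ and $w(0)=0$. Then
$$X_k=A^{G_k}D_{k-1}+\xi_k,\qquad \xi_k=\sum_{i=0}^{G_k}A^iw(\tau_k-1-i). \tag{6}$$
*Cycle* $k$ consists of $G_k$, $v_k$, and the $w(t)$ with $\tau_{k-1}\le t<\tau_k$. The cycles are independent. Let $\mathcal G_k$ be generated by the first $k$ cycles. Define the following functions of cycle $k$:
$$\nu_k=1+|v_k|+|w(\tau_{k-1})|+\sum_{i=1}^{\min(n,G_k)}|w(\tau_k-i)|,$$
$$g_k=1+\|A^{G_k}\|+|\xi_k|+|v_k|,\qquad f_k=1+\|A^{G_k}S^{1/2}\|+g_k/\sqrt M.$$
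Put $e_k=1+|D_k|$. For $k\le0$, set $e_k=\nu_k=1$ and let $\mathcal G_k$ be trivial. All gains used by CER are bounded, so
$$|Z_k|+e_k\le Cg_ke_{k-1}. \tag{7}$$

**Lemma 3.** *For each fixed $r\ge0$,*
$$\mathbb E\,\nu_k^rg_k^{3/2}\le C_r,\qquad \mathbb E\,\nu_k^rg_k^2\le C_rM,\qquad \mathbb E\,\nu_k^rf_k^2\le C_r.$$

*Proof.* For $1\le s\le2$, Gaussian moment bounds give $\mathbb E[\nu_k^rg_k^s\mid G_k]\le C_r\sum_{i\le G_k}\|A^i\|^s$. The mean of this sum is $\sum_iq^i\|A^i\|^s$. For $s=2$ it is at most $\operatorname{tr}\Gamma\le nM$.

The matrix $F$ has bounded norm and spectral radius below one. Its Schur form therefore gives $\|F^i\|\le C(1+i)^{n-1}$. Hence
$$\sum_iq^i\|A^i\|^s=\sum_iq^{i(1-s/2)}\|F^i\|^s\le C\qquad(1\le s\le3/2). \tag{8}$$
For the last claim, note that $\mathbb E[\nu_k^r\mid G_k]\le C_r$ and
$$\sum_i\|F^iS^{1/2}\|^2\le\operatorname{tr}(S\Gamma)\le n. \tag{9}$$
∎

Let $\delta_N=|\bar\theta_N-\theta|$ and $\zeta_N=1+\sqrt N\delta_N$. For $N>4m$, the estimate $\bar\theta_N$ uses only data up to time $N/2\le\tau_{N/2}$. Consequently,
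$$\bar\theta_N\text{ is }\mathcal G_{k-m}\text{-measurable whenever }k\ge N-1. \tag{10}$$

**Lemma 4.** *There is $c_1=c_1(n,\Lambda)>0$ such that $\mathbb E\exp(c_1N\delta_N^2)\le C\max_{k<N}\mathbb Ee_k$.*

*Proof.* Assume $N>4m$, since the other case is trivial. Fix $j\ge1$ and $y\ge0$, and put $\lambda=j+y$. We first show that
$$\mathbb P(j_N=j,\ N\delta_N^2>C\lambda)\le Ce^{-\lambda}. \tag{11}$$
As $\delta_N$ is bounded, we may assume $\lambda\le c_0N$ for a small constant $c_0$.

Let $V=\sum_{t\in\mathcal T_j}z(t)z(t)^\top$. We have $\mathbb E\operatorname{tr}V\le C4^jN$. Thus $\operatorname{tr}V\le Ne^{C\lambda}$ outside an event of probability $e^{-\lambda}$.

We bound $V$ from below by the small-ball method [11]. Fix a unit vector $a=(a_1,a_2)$ and condition on the history through $u(t-1)$. This history determines whether $t\in\mathcal T_j$, the type of the next delivery, and its gain $\bar K$ if it is nominal.

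- If $\ell(t)=0$, then $a^\top z(t)$ is Gaussian with variance $|a_1|^2$.
- At a nominal delivery it is Gaussian with variance $|a_1+\bar K^\top a_2|^2$.
- At a reset it is, given also $x(t)$, Gaussian with variance $|a_2|^2$.

Since $\|\bar K^{-1}\|\le C$, one of the two channel outcomes gives variance at least $c$. So $|a^\top z(t)|\ge c$ with conditional probability at least $c$. Azuma's inequality yields
$$\mathbb P(|\mathcal T_j|\ge N/4,\ a^\top Va<cN)\le e^{-cN}.$$
Take a net of the sphere with mesh $e^{-C'\lambda}$ and size $e^{C''\lambda}$. If $c_0$ is small, a union bound and the trace bound show that $V\succeq cNI$ on $\{j_N=j\}$, outside probability $Ce^{-\lambda}$.

Let $s_i=\sum_{t\in\mathcal T_j}z(t)w_i(t)$. The regressors are predictable and the noise is conditionally standard normal. In this setting the self-normalized inequality [12, Theorem 1] states that, with probability at least $1-e^{-\lambda}$,
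$$s_i^\top(NI+V)^{-1}s_i\le\log\det(I+V/N)+2\lambda.$$
Row $i$ of the least-squares error is $V^{-1}s_i$. On the events above, its squared norm is at most $C\lambda/N$. Hoeffding's inequality handles $p$, and projection onto $\Theta_M$ at most doubles the error. This proves (11).

Summing (11) over $j$ gives $N\delta_N^2\le C(j_N+Y)$, where $\mathbb P(Y>y)\le Ce^{-y}$. By Cauchy–Schwarz, $\mathbb E\exp(c_1N\delta_N^2)\le C\,\mathbb E2^{j_N}$ for small $c_1$.

If $j_N>1$, at least $N/8$ of the first $N/2$ states have norm above $2^{j_N-1}$. Hence
$$2^{j_N}\le2+\frac{16}{N}\sum_{t\le N/2}|x(t)|.$$
These times belong to the intervals $(\tau_{k-1},\tau_k]$ with $k\le N/2$. By (8) with $s=1$, the sum of $|x(t)|$ over such an interval has mean at most $C\,\mathbb Ee_{k-1}$. ∎

At a reset in epoch $N$, put $\Delta_k=[A\ B]-[\hat A_k\ \hat B_k]$. Comparing the minimizer with the true parameter gives
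$$N\|\Delta_k\|_F^2+\sum_{t\in\mathcal W_k}|\Delta_kz(t)|^2\le4\Big(N\delta_N^2+\sum_{t\in\mathcal W_k}|w(t)|^2\Big). \tag{12}$$
The choice of $U_k$ gives
$$D_k=\Delta_kZ_k+\hat B_kv_k. \tag{13}$$

## VI. Moment Bounds on the System State

Call $k\ge1$ *settled* if every delivery in $\mathcal I=\{j\ge1:\ k-m<j\le k\}$ is a reset. The next lemma is the key step. A run of $m$ resets replaces the size of the state by its square root, and at most $n$ of the intervening loss runs contribute a factor of $M$.

**Lemma 5.** *If $k$ is settled, then*
$$\mathbb E[e_k^{3/2}\mid\mathcal G_{k-m}]\le b_k\,e_{k-m}^{3/4},\qquad \mathbb E[e_k^2\mid\mathcal G_{k-m}]\le b_k\,(1+M/k)^n\,e_{k-m},$$
*where $b_k=C\big(\prod_{j\in\mathcal I}\zeta_{N(j)}\prod_{k-2m<j\le k-m}\nu_j\big)^C$.*

*Proof.* Let $\beta=\prod_{j\in\mathcal I}\zeta_{N(j)}\prod_{k-2m<j\le k}\nu_j$. In this proof, $a\lesssim b$ means $a\le C\beta^Cb$.

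For $j\in\mathcal I$ we have $N(j)\ge k/(2m)$, so (12) gives
$$k\|\Delta_j\|_F^2+\sum_{t\in\mathcal W_j}|\Delta_jz(t)|^2\lesssim1. \tag{14}$$
Put $y_j=1+|Z_j|/\sqrt k$ and $h_j=1+g_j/\sqrt k$. By (7), (13) and (14),
$$e_j\lesssim y_j\lesssim h_je_{j-1}\qquad(j\in\mathcal I). \tag{15}$$
If $j$ is short, then $g_j\le C\nu_j$, so $h_j\lesssim1$.

We will prove the pathwise bound
$$e_k\lesssim e_{k-m}^{1/2}\sum_{\mathcal J\subseteq\mathcal I,\ |\mathcal J|\le n}\ \prod_{j\in\mathcal J}h_j\prod_{j\in\mathcal I\setminus\mathcal J}h_j^{1/2}. \tag{16}$$
If $k<m$ and $\mathcal I$ has at most $n$ long deliveries, this follows from (15) and $e_0=1$. Otherwise we choose indices $j_0<\dots<j_d$ in $\mathcal I$ and vectors $\phi_0,\dots,\phi_d\in\mathbb R^d$ as follows.

*Case a): $\mathcal I$ has at most $n$ long deliveries.* Take $d=2n$, all the indices of $\mathcal I$, and $\phi_i=Z_{j_i}$.

*Case b): $\mathcal I$ has more than $n$ long deliveries.* Take $d=n$, the last $n+1$ long deliveries, and $\phi_i=U_{j_i}$.

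In both cases $(j_0,k]$ contains at most $n$ long deliveries. With $V_i=kI+\sum_{l<i}\phi_l\phi_l^\top$, we claim that
$$e_{j_i}^2\lesssim1+\phi_i^\top V_i^{-1}\phi_i. \tag{17}$$

In case a), (14) gives $\|\Delta_{j_i}V_i^{1/2}\|_F\lesssim1$. Then (17) follows from (13).

In case b), let $j\in\mathcal I$ be long. The $n$ slots before $\tau_j$ are losses, so
$$x(\tau_j-r)=A^{n-r}x(\tau_j-n)+O(\nu_j)\qquad(0\le r\le n).$$
By the Cayley–Hamilton theorem, $X_j=\sum_{r=1}^n\alpha_rx(\tau_j-r)+O(\nu_j)$ with $|\alpha_r|\le C$. These slots have zero input and lie in $\mathcal W_{j'}$ for every $j'\ge j$ in $\mathcal I$. Thus (14) gives $|(A-\hat A_{j'})X_j|\lesssim1$.

Using (14) at the slots $\tau_{j_l}$, we obtain $|(B-\hat B_{j_i})U_{j_l}|\lesssim1$ for $l<i$. Hence $\|(B-\hat B_{j_i})V_i^{1/2}\|_F\lesssim1$. Also, (13) now gives $e_{j_i}\lesssim1+|(B-\hat B_{j_i})U_{j_i}|$. This proves (17).

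The product of the right sides of (17) is $\det(I+k^{-1}\sum_i\phi_i\phi_i^\top)$. This equals the sum of all principal minors of the Gram matrix of the vectors $\phi_i/\sqrt k$. The full minor vanishes, because there are $d+1$ vectors in $\mathbb R^d$. Hadamard's inequality bounds the others. With $y_*=\min_iy_{j_i}$, we get
$$\prod_{i=0}^de_{j_i}\lesssim y_*^{-1}\prod_{i=0}^dy_{j_i}.$$

By (15), $y_{j_i}\lesssim e_{j_{i-1}}\prod_{j_{i-1}<j\le j_i}h_j$ for $i\ge1$. Substitute this and cancel $e_{j_0},\dots,e_{j_{d-1}}$. With $\Pi=\prod_{j_0<j\le j_d}h_j$, the result is $e_{j_d}\lesssim y_{j_0}\Pi/y_*$.

Applying (15) from the index that attains $y_*$ gives $e_{j_d}\lesssim y_*\Pi$. The geometric mean of these two bounds is
$$e_{j_d}\lesssim y_{j_0}^{1/2}\,\Pi.$$
Now use (15) up to $j_0$ and after $j_d$, and absorb the factors of short deliveries. This gives (16).

Finally, raise (16) to the power $3/2$ or $2$ and integrate the independent cycles in $\mathcal I$. The variables $\zeta_{N(j)}$ are $\mathcal G_{k-m}$-measurable by (10). By Lemma 3, a factor $\nu_j^Ch_j^s$ has mean at most $C$ if $s\le3/2$, and at most $C(1+M/k)$ if $s=2$. ∎

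**Lemma 6.** *Let $k$ be a nominal delivery in epoch $N$, and let $k_0$ be the last delivery before its block. With $\kappa_N=C\exp(C\gamma N\delta_N^2)$,*
$$\mathbb E[|X_k|^{3/2}\mid\mathcal G_{k_0}]\le\kappa_Ne_{k_0}^{3/2},\qquad \mathbb E[|X_k|^2\mid\mathcal G_{k_0}]\le\kappa_NMe_{k_0}^2.$$

*Proof.* Condition on $\mathcal G_{k_0}$, and write $\bar K=K_{\bar\theta_N}$. For $k_0+1<j\le k$, equation (6) reads
$$X_j=\Phi_jX_{j-1}+\xi_j,\qquad \Phi_j=A^{G_j}(A+B\bar K).$$
Let $W=A_c^\top PA_c$, so that $\|W\|\le C$. Iterating (4) gives
$$P\succeq p\sum_i(F^i)^\top(I+W)F^i=\mathbb E\big[(A^{G_j})^\top(I+W)A^{G_j}\big].$$
By Lemma 2, for every fixed $x$,
$$\mathbb E|\Phi_jx|^2_{I+W}\le|P^{1/2}(A+B\bar K)x|^2\le\big(|x|_W+C\sqrt M\delta_N|x|\big)^2\le\varrho\,|x|_{I+W}^2.$$
If $M\delta_N^2$ is below a small constant, we can take $\varrho=1-c$. Otherwise we can take $\varrho=\exp(CM\delta_N^2)\ge2$. The block has length $N/L\le\gamma N/M$, so in both cases
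$$\sum_{i<N/L}\varrho^{i/2}\le C\exp(C\gamma N\delta_N^2).$$

Unroll the recursion. Each product of matrices is independent of the vector it multiplies, which is $X_{k_0+1}$ or some $\xi_j$. Moreover $|X_{k_0+1}|\le g_{k_0+1}e_{k_0}$. The inequalities of Jensen and Minkowski, together with Lemma 3, give both claims. ∎

The estimation errors are now bounded in terms of the state, and the state in terms of the errors. The square root in Lemma 5 lets us close this loop.

**Lemma 7.** *For a sufficiently small $\gamma=\gamma(n,\Lambda)$:*

*(a) if $k$ is settled, then $\mathbb Ee_k^2\le C(1+M/k)^n$;*

*(b) if $k$ is nominal and in epoch $N$, then $\mathbb E\big[\zeta_N^{2m+2}(1+|X_k|^2/M)\big]\le C$.*

*Proof.* Fix $T$ and put $a=\max_{k\le T}\mathbb Ee_k^{3/2}$. By (7), $1\le a<\infty$. Lemma 4 gives $\mathbb E\exp(c_1N\delta_N^2)\le Ca$ for $N\le T$.

Let $b$ denote either $b_k$ for a settled $k\le T$, or $\zeta_N^{2m+2}\kappa_Nb_{k_0}$, where $k_0<T$ immediately precedes a block of epoch $N$. Such a $k_0$ is always settled. The variable $b$ is a product of boundedly many factors of the forms $C$, $\nu_j^C$, $\zeta_{N'}^C$ and $\exp(C\gamma N\delta_N^2)$. For small $\gamma$, the arithmetic–geometric mean inequality therefore gives
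$$\mathbb Eb^4\le Ca. \tag{18}$$

For settled $k\le T$, Lemma 5 and Cauchy–Schwarz give $\mathbb Ee_k^{3/2}\le Ca^{1/4}a^{1/2}$.

Every other $k\le T$ lies in a block. Use Lemma 6, followed by at most $m$ applications of (7). Then apply Lemma 5 at $k_0$, which (10) permits. This gives
$$\mathbb Ee_k^{3/2}\le C\,\mathbb E[\kappa_Ne_{k_0}^{3/2}]\le C\,\mathbb E[\kappa_Nb_{k_0}e_{k_0-m}^{3/4}]\le Ca^{3/4}.$$
Thus $a\le Ca^{3/4}$, and so $a\le C$ uniformly in $T$ and $M$.

By (18) and Hölder's inequality with exponents $3$ and $3/2$, we have $\mathbb E[b\,e_j]\le C$ for all $j$. Part (a) follows from Lemma 5. By Lemmas 5 and 6, the expectation in (b) is at most
$$C(1+M/k_0)^n\,\mathbb E\big[\zeta_N^{2m+2}\kappa_Nb_{k_0}e_{k_0-m}\big].$$
This is bounded because $k_0\ge M$. ∎

## VII. Regret Analysis of CER

Let $T\ge2$ and $r_k=|P^{1/2}B(U_k-KX_k)|^2$. There are at most $T$ deliveries by time $T$. Lemma 1 therefore gives
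$$\mathcal R_\theta(T)\le C(M^2+R_1+R_2), \tag{19}$$
where $R_1$ sums $\mathbb Er_k$ over nominal $k\le T$, and $R_2$ sums it over resets $k\le T$.

### A. Bounding $R_1$

**Lemma 8.** $R_1\le CM^2\log T$.

*Proof.* For nominal $k$ in epoch $N$, Lemmas 2 and 7(b) give
$$\mathbb Er_k\le CM\,\mathbb E[\delta_N^2|X_k|^2]\le CM^2/N.$$
So each epoch contributes at most $CM^2$. ∎

### B. Bounding $R_2$

**Lemma 9.** $R_2\le C(M^{n+1}+M^2\log T)$.

*Proof.* Let $\psi_k=1+|P^{1/2}D_k|/\sqrt M$. Then $\psi_k\le Ce_k$, and (6) gives
$$|Z_k|\le C\sqrt Mf_k\psi_{k-1}. \tag{20}$$
We claim that $\mathbb E\psi_k^2\le C(1+M/k)^n$ for every $k\ge1$. In the epochs $N\le mL$, this follows from Lemma 7(a).

In later epochs $N\ge M$. For nominal $k$, Lemma 2 gives $\psi_k\le1+C\zeta_N|X_k|/\sqrt M$. Hence $\mathbb E[\zeta_N^{2m}\psi_k^2]\le C$ by Lemma 7(b).

For a reset $k$ in a block, let $k_1\ge k-m$ be the last nominal delivery before it. The window $\mathcal W_k$ involves only noise from cycles after $k_1$. By (12), (13), (20) and $N\ge M$,
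$$\psi_k\le C\zeta_N\Big(\prod_{k_1<j\le k}\nu_j\Big)f_k\psi_{k-1}.$$
Iterate back to $k_1$ and integrate these cycles using Lemma 3. This gives $\mathbb E\psi_k^2\le C\,\mathbb E[\zeta_N^{2m}\psi_{k_1}^2]\le C$, and proves the claim.

Now $r_k=|P^{1/2}(D_k-A_cX_k)|^2\le C(M\psi_k^2+|X_k|^2)$. By (20) and the claim,
$$\mathbb Er_k\le CM(1+M^n/k^n).$$
Each epoch has at most $mL\le CM$ resets. Therefore
$$R_2\le CM^2\log T+CM^{n+1}\sum_{k\le T}k^{-n}.$$
The last sum is bounded if $n\ge2$, and is at most $C\log T$ if $n=1$. ∎

## VIII. Lower Bounds on Regret

In this section $A=\sqrt2\,I$, the policy is arbitrary, and all constants are absolute. Both families below lie in $\Theta_M$. We may assume that the policy has finite cost on each family.

### A. Unknown Input Matrix

**Lemma 10.** *Let $q=(1-1/M)/2$, $0<\rho\le1/2$ and $T\ge3nM$. Then*
$$\sup_{\|B-I\|\le\rho}\mathcal R_\theta(T)\ge M\big[(c\rho^2M)^n-Cn^2\big].$$

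*Proof.* Draw $B$ from the distribution in Lemma 12 of the Appendix, and let $\bar{\mathcal R}$ be the average regret. Put $h=\lceil2nM\rceil$.

For $t\le h$ we have $T-t\ge M/2$, so (2) gives $P_{T-t}\succeq cMI$. By (3),
$$|u-K_{T-t}x|^2_{I+B^\top P_{T-t}B}\ge cM|Ax+Bu|^2-C|x|^2/M.$$
Keep only the $n$-th delivery in (5). This gives
$$\bar{\mathcal R}\ge cM\,\mathbb E\big[|D_n|^2\mathbf 1_{\{\tau_n\le h\}}\big]-\frac CM\sum_{t\le h}\mathbb E|x(t)|^2. \tag{21}$$
The expected cost after time $h$ is at least $J^*_{T-h}$. Also $J_T^*-J_{T-h}^*\le h\operatorname{tr}P\le9nMh$. Hence
$$\sum_{t\le h}\mathbb E|x(t)|^2\le\bar{\mathcal R}+Cn^2M^2. \tag{22}$$

Condition on the noise, the channel sequence and the policy's randomness. If $\tau_n=t$, then $D_n=y+Bv$, where
$$y=\sum_{s<t}2^{(t-s)/2}w(s),\qquad v=\sum_{i\le n}2^{(t-\tau_i)/2}U_i.$$
The input $U_i$ depends on $B$ only through $BU_1,\dots,BU_{i-1}$. So $v$ is computed from $n-1$ adaptive matrix-vector products, and Lemma 12 applies. Since $\mathbb E|y|^2\ge2^{t-1}$ for $t\ge2$,
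$$\mathbb E\big[|D_n|^2\mathbf 1_{\{\tau_n\le h\}}\big]\ge(c\rho)^{2n}\sum_{t=2}^h2^{t-1}\,\mathbb P(\tau_n=t).$$

Let $Y$ be a sum of $n$ independent geometric variables on $\{1,2,\dots\}$, each of mean $M$. As $2p\ge1$,
$$2^t\,\mathbb P(\tau_n=t)=\binom{t-1}{n-1}(2p)^n(1-1/M)^{t-n}\ge M^n\,\mathbb P(Y=t).$$
Markov's inequality gives $\mathbb P(2\le Y\le h)\ge1/2-1/M\ge1/4$. The first expectation in (21) is therefore at least $(c\rho)^{2n}M^n/8$. Substitute this and (22) into (21), and rearrange. ∎

The scale $\rho\asymp M^{-1/2}$ in this lemma is the right one. If $\rho^2\le1/(4M)$, the gain $-\sqrt2\,I$ gives
$$\mathbb E|x(t+1)|^2\le\Big(1-\frac1{2M}\Big)\mathbb E|x(t)|^2+n$$
on the whole family, so it costs $O(nM)$ per step. Once $\rho^2M$ exceeds a large absolute constant, Lemma 10 makes the regret exponential in $n$.

### B. Unknown Channel Reliability

**Lemma 11.** *Let $B=I$ and $\mathcal Q=[\frac12-\frac1M,\ \frac12-\frac1{2M}]$. Then*
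$$\sup_{q\in\mathcal Q}\mathcal R_\theta(T)\ge cM^2\sum_{M^2\le t\le T/2}\frac1t.$$

*Proof.* Here $P_j$ and $K_j$ are multiples of $I$, which we treat as scalars:
$$P_{j+1}=1+2qP_j+\frac{2pP_j}{1+P_j},\qquad K_j=-\frac{\sqrt2\,P_j}{1+P_j}.$$
By (2), $cM\le P_j\le3M$ for $j\ge M/2$. Differentiating in $q$ gives $\partial_qP_{j+1}\ge P_j+(1-2/M)\,\partial_qP_j$. So for $j\ge M^2$ we have $\partial_qP_j\ge cM^2$, and hence $-\partial_qK_j\ge c$ on $\mathcal Q$.

Fix $M^2\le t\le T/2$, and let $\varepsilon_t(q)$ be the $t$-th term of (5). Take $q$ in the lower half of $\mathcal Q$, and put $q'=q+1/(4\sqrt t)\in\mathcal Q$.

Given the channel word $\omega=(\ell(1),\dots,\ell(t))$, the law of $(x(t),u(t))$ is the same under $q$ and $q'$. We also have $|u-Kx|^2+|u-K'x|^2\ge\frac12|(K-K')x|^2$. Therefore
$$\varepsilon_t(q)+\varepsilon_t(q')\ge\frac{cM}t\sum_{\omega:\ \ell(t)=1}\min\{\mathbb P_q(\omega),\mathbb P_{q'}(\omega)\}\ \mathbb E\big[|x(t)|^2\mid\omega\big].$$

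Restrict the sum to words that end with a delivery, then $j$ losses, then a delivery, where $0\le j\le M$. Three bounds apply.

- The noise at the first of these two deliveries gives $\mathbb E[|x(t)|^2\mid\omega]\ge2^j$.
- The ending has probability at least $\frac14\,2^{-j}(1-2/M)^j\ge c\,2^{-j}$ under both laws.
- The two laws of the prefix have relative entropy at most $t(q'-q)^2/(q'(1-q'))\le1/3$. By Pinsker's inequality, their overlap is at least $1/2$.

Each $j$ thus contributes at least $c$ to the sum, so $\varepsilon_t(q)+\varepsilon_t(q')\ge cM^2/t$. Integrating shows that the average of $\varepsilon_t$ over $\mathcal Q$ is at least $cM^2/t$. Sum over $t$. ∎

## IX. Main Result

**Theorem 1 (Minimax regret).** *Fix $n\ge1$ and $\Lambda\ge4$. There are $c,C,M_0>0$ such that, for all $M\ge M_0$ and $T\ge3nM$,*
$$c\left(M^{n+1}+M^2\log\Big(1+\frac T{M^2}\Big)\right)\le\mathcal R^*(T,M)\le C\left(M^{n+1}+M^2\log T\right).$$
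*CER attains the upper bound. If in addition $n\ge2$ or $T\ge M^3$, then*
$$\mathcal R^*(T,M)=\Theta\left(M^{n+1}+M^2\log T\right).$$

*Proof.* The upper bound follows from (19) and Lemmas 8 and 9.

Lemma 10 with $\rho=1/2$ gives $\mathcal R^*\ge cM^{n+1}$ for large $M$. Lemma 11 gives $\mathcal R^*\ge cM^2(\log(1+T/M^2)-C)$. A convex combination of these two inequalities gives the lower bound.

If $n\ge2$, the two logarithmic terms differ by $O(M^2\log M)=O(M^{n+1})$. If $T\ge M^3$, then $\log(1+T/M^2)\ge\frac13\log T$. ∎

Regret in [1] is measured against $T$ times the optimal average cost. By Lemma 1, that benchmark differs from ours by $O(M^2)$. The last assertion of Theorem 1 therefore holds for it too, after increasing $M_0$.

The margin $\eta$ of [1] is a different quantity from $1/M$. It bounds the mean logarithm of the closed-loop multiplier, under the optimal gain of every candidate parameter. In the family of Lemma 10, (3) gives $\|A+BK_{\theta'}\|\le C(\rho+1/M)$ for every candidate $\theta'$. For a small fixed $\rho$ and all large $M$, the assumption of [1], read with matrix norms, thus holds with $\eta=1$. Even under that assumption, an expected-regret bound $C_M\sqrt T$ requires $C_M=\Omega(M^{n+1/2})$, as one sees by taking $T=\lceil3nM\rceil$.

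## X. Conclusion and Future Work

Near the critical loss rate, the cost of learning an NCS is the $(n+1)$-st power of the optimal cost per step. Over long horizons, the regret then grows like the square of that cost times $\log T$.

Several points remain open. For $n=1$ and $3M\le T<M^3$, our bounds can differ by a factor of order $\log M$. We have not optimized the dependence of the upper-bound constant on $n$. CER uses the bound $M$ and solves nonconvex problems, so we make no claim of computational efficiency. Finally, the exponent is unknown for plants with fewer inputs than states, where the critical loss rate also depends on $B$.

## Appendix

**Proof of Lemma 2.** We first prove two bounds that are uniform in $M$:
$$\sum_{j\ge0}\|P^{1/2}F^jS\|^2\le2n,\qquad \sum_{j\ge0}\|F^jS\|\le C. \tag{23}$$
The second is in the spirit of Boyd and Doyle's bound on impulse responses [13].

Let $\tilde F=P^{1/2}FS^{1/2}$ and $Y=\tilde F\tilde F^\top$. By (4), $S\preceq I-\tilde F^\top\tilde F$. Hence $\|\tilde F\|\le1$ and
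$$\tilde FS\tilde F^\top\preceq Y-Y^2\preceq I-Y.$$
Telescoping gives $\sum_{j\ge1}\tilde F^jS(\tilde F^j)^\top\preceq I$. Since $P^{1/2}F^jS=\tilde F^jS^{1/2}$ and $S\preceq I$, taking traces proves the first bound.

For the second, write $F^{i+j}S=(F^iS^{1/2})(P^{1/2}F^jS)$ with $j\in\{i,i+1\}$. Apply Cauchy–Schwarz with (9) and the first bound.

Now let primes refer to $\theta'$. Put $\delta=|\theta'-\theta|$, $E=F'-F=O(\delta)$, $H=\sqrt p\,A_c$ and $\Xi=P'-P$. We have
$$S-S'=S'\Xi S,\qquad \Omega'-\Omega=\Omega'S'\Xi S\Omega+O(\delta).$$
Subtracting the two equations (4), and using (3), gives
$$\Xi=F'^\top\Xi F+H'^\top\Xi H+X+O(\delta),\qquad X=F'^\top P'E+E^\top PF.$$

Let $\Xi_0=\sum_j(F'^j)^\top XF^j$. Then
$$\|S'\Xi_0S^{1/2}\|\le C\delta\sum_j\Big(\|P'F'^{j+1}S'\|\,\|F^jS^{1/2}\|+\|F'^jS'\|\,\|PF^{j+1}S^{1/2}\|\Big).$$
For the first product, use $\|P'^{1/2}\|\le C\sqrt M$, Cauchy–Schwarz, (9) and (23). For the second, use $\|PF^{j+1}S^{1/2}\|=\|P^{1/2}\tilde F^{j+1}\|\le C\sqrt M$ and (23). Thus $\|S'\Xi_0S^{1/2}\|\le C\sqrt M\delta$.

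The remainder $\Xi_1=\Xi-\Xi_0$ satisfies
$$\Xi_1=F'^\top\Xi_1F+H'^\top\Xi_1H+X_1,\qquad X_1=H'^\top\Xi_0H+O(\delta).$$
By (3), $\|X_1\|\le C\|S'\Xi_0S\|+C\delta\le C\sqrt M\delta$.

Let $\Phi_\omega$ range over all finite words in $F$ and $H$, including the empty word. Iterating (4) gives $\sum_\omega\Phi_\omega^\top\Phi_\omega\preceq P$, and likewise for the primed words. By Cauchy–Schwarz, iterating the equation for $\Xi_1$ converges to $\Xi_1=\sum_\omega\Phi_\omega'^\top X_1\Phi_\omega$, and $\|S'^{1/2}\Xi_1S^{1/2}\|\le\|X_1\|$. Altogether,
$$\|P^{1/2}(S'-S)\|=\|S'\Xi S^{1/2}\|\le C\sqrt M\delta.$$

In particular, $\|\Omega'-\Omega\|\le C\sqrt M\delta$. Finally, (3) gives
$$B(K'-K)=(S'-S)\Omega'A'+S(\Omega'A'-\Omega A)+(B-B')K'.$$
After multiplication by $P^{1/2}$, each term has norm at most $C\sqrt M\delta$. ∎

**Lemma 12.** *For $0<\rho\le1/2$ there is a distribution on $\{B:\|B-I\|\le\rho\}$ with the following property. Fix $y\in\mathbb R^n$. If a deterministic procedure observes $n-1$ adaptively chosen products $Bu$ and then outputs $v$, then*
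$$\mathbb E|y+Bv|^2\ge(c\rho)^{2n}|y|^2,$$
*where $c>0$ is absolute.*

*Proof.* Assume $y\ne0$. First take $B=I+sY$, where $Y$ has independent standard normal entries and $s=\rho/(8\sqrt n)$. Since $\mathbb E\|Y\|\le2\sqrt n$, the event $\mathcal E=\{\|B-I\|\le\rho\}$ has probability at least $3/4$.

By Gram–Schmidt, we may assume that the queries $u_1,\dots,u_{n-1}$ are orthonormal. Complete them to an orthonormal basis with $u_n$. Given the earlier answers, $b_i=Bu_i$ is $N(u_i,s^2I)$, for each $i\le n$.

Let $a$ be a unit normal to $b_1,\dots,b_{n-1}$, and define
$$d_i=\operatorname{dist}\big(b_i,\operatorname{span}(y,b_1,\dots,b_{i-1})\big)\quad(i<n),\qquad d_n=\frac{|a^\top(y+Bv)|}{|a^\top y|}.$$
Computing the volume spanned by $y,b_1,\dots,b_{n-1}$ in two ways gives $|a^\top y|\ge|y|\,\|B\|^{-(n-1)}\prod_{i<n}d_i$, which is almost surely positive. Hence
$$|y+Bv|\ge|y|\,\|B\|^{-(n-1)}\prod_{i\le n}d_i. \tag{24}$$

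For $i<n$, given the earlier answers, $d_i$ is the norm of a Gaussian vector of dimension $n-i$ and covariance $s^2I$. This norm is stochastically smallest when the mean is zero. So the conditional mean of $d_i^{-1/2}$ is at most $C(s\sqrt{n-i})^{-1/2}$.

Given $b_1,\dots,b_{n-1}$, the number $\alpha=u_n^\top v/(a^\top y)$ is fixed, and $d_n=|1+\alpha\,a^\top b_n|$. This is the absolute value of a Gaussian variable with second moment
$$(1+\alpha\,a^\top u_n)^2+\alpha^2s^2\ge s^2/2.$$
So the conditional mean of $d_n^{-1/2}$ is at most $Cs^{-1/2}$.

It follows that
$$\mathbb E\prod_{i\le n}d_i^{-1/2}\le C^n\big(s^n\sqrt{(n-1)!}\big)^{-1/2}\le(C'/\rho)^{n/2}.$$
By Markov's inequality, $\prod_id_i\ge(c\rho)^n$ with probability at least $3/4$. With probability at least $1/2$, this event and $\mathcal E$ both occur. Then (24) gives $|y+Bv|\ge(c\rho/2)^n|y|$. The law of $B$ conditioned on $\mathcal E$ has the required property. ∎
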